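\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\Gn}{\mathbf{\Gamma}_{\mathrm{n}}}
\newcommand{\Gp}{\mathbf{\Gamma}_{\mathrm{pr}}}
\newcommand{\Plin}{\hat\Psi_{\mathrm{lin}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\logdet}{logdet}
\DeclareMathOperator{\arcsinh}{arcsinh}

\title{Sharp low-rank error bounds for the expected information gain in nonlinear and non-Gaussian Bayesian optimal experimental design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the expected information gain (EIG) of a placement of $r$ sensors can change when the forward model is reduced to $k$ dominant modes. For a linear model with a Gaussian prior, Wu, Chen and Ghattas bounded the change by $\frac12\sum_{i>k}\log(1+\lambda_i)$, where the $\lambda_i$ are the eigenvalues of a data-space Hessian. We remove both hypotheses and allow any prior and any square-integrable forward map. The reduced model keeps the dominant modes and replaces the others by their conditional mean, which gives the original approximation in the linear Gaussian case. We prove that (1) it never underestimates the EIG by more than $\frac12\sum_{i=k+1}^{k+r}\log(1+\lambda_i)$, and this value is attained; (2) it can overestimate the EIG, and its worst-case absolute error equals an explicit sum over the same eigenvalues up to absolute constants, for every $k$, every $r$ and every trailing spectrum. In terms of $\tau=\lambda_{k+1}+\dots+\lambda_{k+r}$, the worst-case error for fixed $k$ and $r$ is $(1+o(1))\,\tau\sqrt{\log(1/\tau)/\pi}$ as $\tau\to0$. Existing stability estimates for nonlinear surrogates give the order $\sqrt\tau$, and we show that plain projection onto the dominant modes cannot improve on that order.
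\end{abstract}

\section{Introduction}

Predictions made with models based on partial differential equations (PDEs) depend on parameters that have to be inferred from data. When only a few measurements are affordable, Bayesian optimal experimental design (OED) chooses them so as to maximize the expected information gain (EIG). Many designs must be compared during this search, so it is natural to build one reduced model offline and use it for all of them online. This is justified only if the reduced model has nearly the correct EIG at every design.

Such a guarantee was given by Wu, Chen and Ghattas \cite[Theorem 3.3]{WCG}. Suppose that $r$ of $d$ candidate sensors are selected, the forward map is linear, and the prior is Gaussian. Then the EIG $\Psi$ and its rank-$k$ approximation $\hat\Psi$ satisfy
\begin{equation}\label{eq:old}
0\le \Psi(W)-\hat\Psi(W)\le \frac12\sum_{i=k+1}^d\log(1+\lambda_i)
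\end{equation}
for every design $W$, where $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of a data-space Hessian. For nonlinear maps, \cite{WCG} relies on Laplace approximations whose accuracy is assessed numerically. An extension of \eqref{eq:old} to the exact EIG of such problems faces two obstacles: (1) the EIG is no longer a log-determinant, and (2) the discarded modes are no longer independent of the retained ones.

\textbf{Related Work.} For linear Gaussian problems, randomized low-rank estimates of the EIG were analyzed in \cite{AS}, a goal-oriented version of \eqref{eq:old} was proved in \cite{WCG2}, and spectral guarantees for the selected sensors were obtained in \cite{ERS,CJS}.

The closest results for nonlinear problems are of first order. If a surrogate forward map has $L^2$ error $\epsilon$, then its EIG has error $O(\epsilon)$ under fourth-moment assumptions \cite[Theorem 4.4]{DHR}, and that paper shows that the rate cannot be improved for general surrogates. The same rate was obtained in \cite{WOCG} for a double-loop estimator with a reduced-basis neural network in the inner loop. First-order bounds also follow from the Wasserstein continuity of entropy \cite{PW,GGNR}. For a low-rank surrogate, all these bounds scale like the square root of the discarded eigenvalues, whereas \eqref{eq:old} is linear in them when they are small.

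Bounds that are linear in trailing eigenvalues appear in \cite{BMZ,LBM}. They concern the mutual information between projections of the exact parameter and data. That quantity involves a marginalized likelihood and differs from the EIG of a reduced forward map. The recent work \cite{DVZ} encloses the nonlinear EIG between two log-determinants, whose gap measures non-Gaussianity and is not a truncation error. Conditional means have been used for model reduction in \cite{ZCPM}, and trailing coefficients are predicted from leading ones in \cite{CFMS}. We adopt this construction and analyze its EIG.

\textbf{Contributions.} We extend \eqref{eq:old} to every prior and every square-integrable forward map. The noise is Gaussian and may be correlated. The $\lambda_i$ are now the eigenvalues of the covariance of the whitened model output, or of any matrix that dominates it. For a Gaussian prior, one such matrix is the prior average of the Gauss--Newton Hessians used in \cite{WCG}. With $\log_+=\max\{\log,0\}$, set
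\[
\delta=\frac12\sum_{j=1}^r\log(1+\lambda_{k+j}),\qquad
\omega=\sum_{j=1}^{\min\{k,r\}}\min\Big\{\lambda_{k+j}\sqrt{j+\log_+(1/\lambda_{k+j})},\ \arcsinh\frac{\sqrt{\lambda_{k+j}}}2\Big\}.
\]
Our results are as follows. (1) The conditional-mean model satisfies
\[
-\delta-48\,\omega\le\Psi(W)-\hat\Psi(W)\le\delta
\]
for all designs (Theorem \ref{thm:main}). The lower bound can be replaced by $0$ when the model output is log-concave, so \eqref{eq:old} is a special case. (2) The upper bound is attained, and the worst-case absolute error has order exactly $\delta+\omega$ for every trailing spectrum (Theorem \ref{thm:sharp}). In particular, no constant multiple of the right side of \eqref{eq:old} bounds the error in general. We also find the exact leading constant as the spectral tail tends to zero. (3) The conditional mean cannot be omitted: for $k\ge r$, plain projection has worst-case error exactly $\sum_{j\le r}\arcsinh(\sqrt{\lambda_{k+j}}/2)$.

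Paper overview. Section \ref{sec:oed} sets up the design problem and collects standard facts about the EIG. Section \ref{sec:nonlinear} proves three perturbation inequalities and derives the error bounds. Section \ref{sec:worst} constructs problems that match these bounds, and Section \ref{sec:conclusion} concludes.

\section{Bayesian optimal experimental design}\label{sec:oed}

In this section, we write the EIG as the mutual information of a Gaussian channel and record the properties needed later. All random vectors are square integrable. The symbol $Z$ denotes a standard Gaussian vector of the appropriate dimension, independent of the other variables unless stated otherwise. Its density is $\gamma$, and $\gamma_S$ is the density of $\mathcal N(0,S)$. We write $|\cdot|$ for the Euclidean norm and $h$ for differential entropy.

\subsection{Bayesian inverse problem and sensor placement}

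Let the parameter $m$ have an arbitrary prior, possibly on an infinite-dimensional space. Let $\cF_d(m)\in\bR^d$ be the model output at all candidate sensors, with $\E|\cF_d(m)|^2<\infty$. A design $W\in\bR^{r\times d}$ consists of $r$ distinct rows of the identity and produces the data
\[
\mathbf y=W(\cF_d(m)+\varepsilon),\qquad \varepsilon\sim\mathcal N(0,\Gn),
\]
where $\Gn$ is positive definite and $\varepsilon$ is independent of $m$. Define
\[
\f=\Gn^{-1/2}\big(\cF_d(m)-\E\cF_d(m)\big),\qquad Q_W=(W\Gn W^T)^{-1/2}W\Gn^{1/2}.
\]
Then $Q_WQ_W^T=I$, and $Q_W=W$ if $\Gn$ is diagonal. An invertible affine map takes $\mathbf y$ to $Q_W\f+Z$.

\subsection{Expected information gain}

The EIG $\Psi(W)$ is the mean Kullback--Leibler divergence of the posterior from the prior, that is, the mutual information $I(m;\mathbf y)$. Hence
\[
\Psi(W)=\cI(Q_W\f),\qquad\text{where}\quad \cI(X):=I(X;X+Z)=h(X+Z)-h(Z).
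\]
We use the following consequences of the standard rules for entropy \cite{CT}.
\begin{itemize}
\item[(I1)] $\cI$ is invariant under translations and linear isometries, and is additive over independent blocks of coordinates.
\item[(I2)] $\cI(X)\le\frac12\logdet(I+\Cov X)$, with equality for Gaussian $X$. If $X$ takes at most $N$ values, then $\cI(X)\le\log N$.
\item[(I3)] For an orthogonal projector $P$, we have $\cI(PX)\le\cI(X)\le\cI(PX)+\cI((I-P)X)$.
\item[(I4)] Let $\Lambda$ take finitely many values, to which distinct vectors $z_\Lambda$ are assigned. As $M\to\infty$,
\[
\cI(X+Mz_\Lambda)\to H(\Lambda)+I(X;X+Z\mid\Lambda),
\]
where $H$ is Shannon entropy. This follows from the chain rule and Fano's inequality.
\end{itemize}

For a random vector $V$, let $g_V$ be the density of $V+Z$, and put
\[
s_V=-\nabla\log g_V,\qquad D_V(x)=-\E\log g_V(x+Z)-h(Z).
\]
Up to a constant, $\log g_V(y)+|y|^2/2$ equals $\log\E e^{y\cdot V-|V|^2/2}$. This function is smooth and convex and is at most $|y|^2/2$. Therefore $s_V$ grows at most linearly, and differentiation of the Gaussian convolution gives
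\begin{equation}\label{eq:deriv}
\nabla D_V(x)=\E\, s_V(x+Z),\qquad \nabla^2D_V(x)=\E[s_V(x+Z)Z^T]\preceq I .
\end{equation}
By the nonnegativity of relative entropy,
\begin{equation}\label{eq:gibbs}
\cI(V')\le\E D_V(V')\quad\text{for every }V',\qquad \cI(V)=\E D_V(V).
\end{equation}
Combining \eqref{eq:deriv} and \eqref{eq:gibbs}, we get for any jointly distributed $V$ and $A$
\begin{equation}\label{eq:first}
\cI(V-A)-\cI(V)\le-\E[s_V(V+Z)\cdot A]+\tfrac12\E|A|^2 .
\end{equation}
Bayes' rule gives $s_V(V+Z)=\E[Z\mid V+Z]$, so Jensen's inequality yields
\begin{equation}\label{eq:score}
\E\,\phi(s_V(V+Z))\le\E\,\phi(Z)\quad\text{for every convex }\phi\ge0.
\end{equation}
Finally, we use Gaussian concentration in $\bR^p$ in the form
\begin{equation}\label{eq:conc}
\mathbb P(|Z|>\sqrt p+u)\le e^{-u^2/2},\qquad u\ge0.
\end{equation}

\section{Nonlinear Bayesian inverse problems}\label{sec:nonlinear}

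In this section, we first bound the change of $\cI$ under a perturbation that may depend on the signal. We then apply these bounds to the low-rank model and discuss its use in computation.

\subsection{Perturbation of the expected information gain}

Let $X$ and $R$ be jointly distributed vectors in $\bR^p$. The first result replaces the determinant inequality behind \eqref{eq:old}. It needs only a vanishing conditional mean in place of independence. Its proof ends with the auxiliary-channel lower bound on mutual information; see, e.g., \cite{ALVKZ}.

\begin{prop}\label{prop:up}
If $\E[R\mid X]=0$, then
\[
\cI(X+R)-\cI(X)\le\tfrac12\logdet(I+\Cov R).
\]
\end{prop}

\begin{proof}
Let $S=I+\Cov R$ and $g(y)=\E\gamma_S(y-X)$, and define
\[
K(x,y)=\log\frac{\gamma_S(y-x)}{g(y)}
=-\log\E\exp\Big(y^TS^{-1}(X-x)-\tfrac12X^TS^{-1}X+\tfrac12x^TS^{-1}x\Big).
\]
The last expression is concave in $y$. Since $g$ is bounded and $\log g(y)\ge\E\log\gamma_S(y-X)$, the function $|K|$ grows at most quadratically. The nonnegativity of relative entropy gives
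\[
h(X+R+Z)\le-\E\log g(X+R+Z)=-\E\log\gamma_S(R+Z)+\E K(X,X+R+Z).
\]
The vector $R+Z$ is centered with covariance $S$, so the first term on the right is $h(Z)+\frac12\logdet S$. Since $\E[R\mid X,Z]=0$, concavity bounds the second term by $\E K(X,X+Z)$. Let $X'$ be an independent copy of $X$. The Donsker--Varadhan inequality gives
\[
\E K(X,X+Z)\le I(X;X+Z)+\log\E e^{K(X',X+Z)}=\cI(X),
\]
where we use $\E e^{K(X',y)}=1$ for every $y$.
\end{proof}

The second result assumes nothing about the conditional mean. It is a first-order estimate of the kind found in \cite{PW,GGNR}, in a form that grows only logarithmically for large perturbations. The proof uses Sato's device of correlating the noises of two channels \cite{Sato}. Define the increasing function
\[
a(\sigma)=\arcsinh(\sqrt\sigma/2),\qquad\text{which satisfies}\quad a(\sigma)\le\min\{\sqrt\sigma/2,\ \log(1+\sqrt\sigma)\}.
\]

\begin{prop}\label{prop:any}
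If $\E R_j^2\le\sigma_j$ for $j=1,\dots,p$, then $|\cI(X+R)-\cI(X)|\le\sum_{j=1}^pa(\sigma_j)$.
\end{prop}

\begin{proof}
By continuity we may assume $\sigma_j>0$. Put $\varrho_j=e^{-2a(\sigma_j)}$, so that $\sigma_j=\varrho_j^{-1}+\varrho_j-2$. Let $(Z_j,Z_j')$ be pairs of standard Gaussians with correlation $\varrho_j$, independent of each other and of $(X,R)$. With $Y=X+Z$ and $Y'=X+R+Z'$, we have
\begin{align*}
\cI(X+R)\le I(X,R;Y,Y')&=\cI(X)+h(Y'\mid Y)-h(Z'\mid Z)\\
&\le\cI(X)+h(R+Z'-Z)-h(Z'\mid Z)\\
&\le\cI(X)+\frac12\sum_{j=1}^p\log\frac{\sigma_j+2-2\varrho_j}{1-\varrho_j^2},
\end{align*}
where the last step uses the Gaussian bound on entropy. The $j$-th fraction equals $1/\varrho_j$, which proves one inequality. The other follows by applying it to the pair $(X+R,-R)$.
\end{proof}

The third result is the main step. It bounds the amount by which a conditionally centered perturbation can \emph{decrease} the information.

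\begin{prop}\label{prop:down}
Suppose that $\E[R\mid X]=0$, and let $\Delta=\cI(X)-\cI(X+R)$.
\begin{itemize}
\item[(i)] For every $\ell\ge0$, we have $\Delta\le36\sum_{j=1}^p\sqrt{j+\ell}\;\E R_j^2+12e^{-\ell}$.
\item[(ii)] If $\E|R|^2\le\tau$ with $\tau>0$, then $\Delta\le\tau\big(\sqrt2+\sqrt{p/(2\pi)}+\sqrt{\log_+(1/\tau)/\pi}\big)$.
\item[(iii)] If the law of $X+R$ is log-concave, then $\Delta\le0$.
\end{itemize}
\end{prop}

\begin{proof}
(i) We split $R$ into a part that is small in a weighted $\ell^1$ norm and a bounded part. The first is treated by \eqref{eq:first}, and the second by a Taylor expansion.

\emph{Step 1: blocks.} Group the indices into the blocks $\{j:4^b\le j+\ell<4^{b+1}\}$, $b\ge0$. From now on $b$ ranges over the nonempty blocks. Such a block has at most $4^{b+1}$ elements, and $4^{b+1}>1+\ell$. Let $P_b$ be the coordinate projector of block $b$, and define $P_{\le b}$, $P_{\ge b}$, $P_{>b}$ by summation. Put
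\[
\|v\|_*^2=\sum_b2^b|P_bv|^2,\qquad n(v)=\sum_b2^b|P_bv|,\qquad T=\E\|R\|_*^2 .
\]
Then $\E|R|^2\le T\le\sum_j\sqrt{j+\ell}\;\E R_j^2$. Define also
\[
\chi_b(z)=(|P_bz|-8\cdot2^b)_+,\qquad \chi(z)=\Big(\sum_b\chi_b(z)^2\Big)^{1/2}.
\]
The function $\chi$ is the distance to a product of balls, so it is convex. By \eqref{eq:conc},
\[
\mathbb P(\chi_b(Z)>u)\le e^{-(6\cdot2^b+u)^2/2}\le e^{-4\cdot4^{b+1}}e^{-u^2/2},
\]
and hence $\E\chi_b(Z)^4\le8e^{-4\cdot4^{b+1}}$. The numbers $4^{b+1}$ are distinct integers greater than $1+\ell$, so Minkowski's inequality gives
\[
(\E\chi(Z)^4)^{1/2}\le\sqrt8\sum_be^{-2\cdot4^{b+1}}\le\frac{\sqrt8}{e^2-1}e^{-2\ell}\le e^{-2\ell}.
\]
By \eqref{eq:score}, every random vector $V$ in $\bR^p$ therefore satisfies
\begin{equation}\label{eq:chi}
\big(\E\chi(s_V(V+Z))^4\big)^{1/4}\le e^{-\ell}.
\end{equation}

\emph{Step 2: splitting the perturbation.} If $|R|\le1$, set $A_0=0$. Otherwise let $b_0$ be the largest $b$ with $|P_{\ge b}R|>1$, and set $A_0=P_{\le b_0}R$. In both cases $|R-A_0|\le1$. In the second case $\|R\|_*^2\ge2^{b_0}$, so the Cauchy--Schwarz inequality gives
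\[
n(A_0)\le2^{(b_0+1)/2}\|R\|_*\le\sqrt2\,\|R\|_*^2 .
\]
Let $A=A_0-\E[A_0\mid X]$ and $B=R-A=(R-A_0)-\E[R-A_0\mid X]$. Conditional centering does not increase the mean square of a Hilbert norm, and it at most doubles the mean of any norm. Thus
\begin{equation}\label{eq:split}
\E|A|^2\le T,\qquad\E\, n(A)\le2\sqrt2\,T,\qquad \E[B\mid X]=0,\qquad|B|\le2,\qquad\E\|B\|_*^2\le T.
\end{equation}

\emph{Step 3: the part $A$.} For all $z$ and $v$ we have $|z\cdot v|\le8n(v)+\chi(z)|v|$. Apply \eqref{eq:first} with $V=X+R$, and use \eqref{eq:chi} and \eqref{eq:split}. This gives
\begin{equation}\label{eq:A}
\cI(X+B)-\cI(X+R)\le16\sqrt2\,T+e^{-\ell}\sqrt T+T/2\le24T+e^{-\ell}.
\end{equation}

\emph{Step 4: the part $B$.} Now let $V=X+B$, and put
\[
\eta_b(x)^2=\E\chi_b(s_V(x+Z))^2,\qquad\eta(x)^2=\sum_b\eta_b(x)^2=\E\chi(s_V(x+Z))^2 .
\]
By \eqref{eq:deriv} and the Cauchy--Schwarz inequality,
\[
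|(P_bv)^T\nabla^2D_V(x)\,w|\le(8\cdot2^b+\eta_b(x))\,|P_bv|\,|w|.
\]
Since the Hessian is symmetric, we can put the block with the smaller index on the left in every cross term:
\begin{equation}\label{eq:hess}
\begin{split}
|v^T\nabla^2D_V(x)v|&=\Big|\sum_b(P_bv)^T\nabla^2D_V(x)(P_bv+2P_{>b}v)\Big|\\
&\le2\sum_b(8\cdot2^b+\eta_b(x))\,|P_bv|\,|P_{\ge b}v|\\
&\le16\sqrt2\,\|v\|_*^2+2\eta(x)|v|^2,
\end{split}
\end{equation}
where the last step uses Cauchy--Schwarz and $\sum_b2^b|P_{\ge b}v|^2\le2\|v\|_*^2$. For $|u|\le2$, a Gaussian change of variables gives
\[
\eta(x+u)^2=\E\big[\chi(s_V(x+Z))^2e^{u\cdot Z-|u|^2/2}\big]\le e^2\big(\E\chi(s_V(x+Z))^4\big)^{1/2}.
\]
For $0\le\theta\le1$, the point $X+\theta B$ is within distance $2$ of $V$. Jensen's inequality and \eqref{eq:chi} thus give $\E\eta(X+\theta B)\le e^{1-\ell}$. Moreover $\E[\nabla D_V(X)\cdot B]=0$. By \eqref{eq:gibbs}, Taylor's formula, \eqref{eq:split} and \eqref{eq:hess},
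\begin{align*}
\cI(X)-\cI(X+B)&\le\E[D_V(X)-D_V(X+B)]\\
&=-\int_0^1(1-\theta)\,\E[B^T\nabla^2D_V(X+\theta B)B]\,d\theta\\
&\le8\sqrt2\,T+4e^{1-\ell}\le12T+11e^{-\ell}.
\end{align*}
Adding \eqref{eq:A} proves (i).

(ii) Let $X_\theta=X+\theta R$, $u=\sqrt{2\log_+(1/\tau)}$ and $t=\sqrt p+u$. Write $s_{X_\theta}=s'+s''$, where $s'$ is the pointwise projection of $s_{X_\theta}$ onto the centered ball of radius $t$. By \eqref{eq:score} and \eqref{eq:conc},
\[
\E|s''(X_\theta+Z)|^2\le\E(|Z|-t)_+^2\le2e^{-u^2/2}\le2\tau .
\]
For the bounded part, we have $\E[s'(X+Z)\cdot R]=0$ and $\|\gamma(\cdot-v)-\gamma\|_{L^1}\le\sqrt{2/\pi}\,|v|$. Conditioning on $(X,R)$ therefore gives $|\E[s'(X_\theta+Z)\cdot R]|\le\sqrt{2/\pi}\,\theta t\tau$. Altogether,
\[
|\E[s_{X_\theta}(X_\theta+Z)\cdot R]|\le\big(\sqrt{2/\pi}\,\theta t+\sqrt2\big)\tau .
\]
Apply \eqref{eq:first} with $V=X_{i/N}$ and $A=R/N$, sum over $i=1,\dots,N$, and let $N\to\infty$. We obtain $\Delta\le(t/\sqrt{2\pi}+\sqrt2)\tau$, which is (ii).

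(iii) This is the known comparison of entropies in convex order; see \cite{Yu}. For $V=X+R$, the density $g_V$ is log-concave by Pr\'ekopa's theorem, so $D_V$ is convex. Then \eqref{eq:gibbs} and Jensen's inequality give $\cI(X)\le\E D_V(X)\le\E D_V(X+R)=\cI(X+R)$.
\end{proof}

\subsection{Low rank approximation}

Fix $1\le k\le d$ and put $q=\min\{k,r\}$. For numbers $\sigma_1\ge\dots\ge\sigma_r\ge0$, define
\begin{equation}\label{eq:tails}
\delta=\frac12\sum_{j=1}^r\log(1+\sigma_j),\quad
\omega=\sum_{j=1}^q\min\Big\{\sigma_j\sqrt{j+\log_+(1/\sigma_j)},\ a(\sigma_j)\Big\},\quad
\tau=\sum_{j=1}^r\sigma_j .
\end{equation}
Expressions such as $\sigma\sqrt{\log_+(1/\sigma)}$ are read as $0$ at $\sigma=0$.

\begin{thm}\label{thm:main}
Let $\bH_d\succeq\Cov\f$ be a symmetric matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and set $\lambda_i=0$ for $i>d$. Let $U_k$ contain $k$ dominant orthonormal eigenvectors. Define
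\[
\hat\f=\E[\f\mid U_k^T\f],\qquad\hat\Psi(W)=\cI(Q_W\hat\f),\qquad\Plin(W)=\cI(Q_WU_kU_k^T\f).
\]
Suppose that $\lambda_{k+j}\le\sigma_j$ for $j=1,\dots,r$, for instance with equality. Then every design $W$ satisfies
\begin{equation}\label{eq:main}
-\delta-48\,\omega\le\Psi(W)-\hat\Psi(W)\le\delta
\end{equation}
and
\begin{equation}\label{eq:trace}
|\Psi(W)-\hat\Psi(W)|\le\tau\Big(2+\sqrt{q/(2\pi)}+\sqrt{\log_+(1/\tau)/\pi}\Big).
\end{equation}
If the law of $\f$ is log-concave, then $0\le\Psi(W)-\hat\Psi(W)\le\delta$. In all cases, the plain projection satisfies
\begin{equation}\label{eq:lin}
|\Psi(W)-\Plin(W)|\le\sum_{j=1}^ra(\sigma_j).
\end{equation}
\end{thm}

\begin{proof}
Write $Q=Q_W$, $\Pi=I-U_kU_k^T$, $\bt=\Pi\f$ and $\hat\bt=\E[\bt\mid U_k^T\f]$. Then
\[
\hat\f=U_kU_k^T\f+\hat\bt,\qquad\Cov\hat\bt+\Cov(\bt-\hat\bt)=\Cov\bt\preceq\Pi\bH_d\Pi .
\]
The $j$-th eigenvalue of $\Pi\bH_d\Pi$ is $\lambda_{k+j}$. The min--max principle gives the following fact.
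\begin{itemize}
\item[($*$)] If a matrix of norm at most one is applied to $\bt$, $\hat\bt$ or $\bt-\hat\bt$, then the $j$-th largest eigenvalue of the resulting covariance is at most $\sigma_j$, for $j\le r$.
\end{itemize}
Proposition \ref{prop:any}, applied to the perturbation $Q\bt$ in an eigenbasis of its covariance, now proves \eqref{eq:lin}.

Next put $X=Q\hat\f$ and $R=Q(\bt-\hat\bt)$. Then $\E[R\mid X]=0$, $\hat\Psi(W)=\cI(X)$ and $\Psi(W)=\cI(X+R)$. Proposition \ref{prop:up} and ($*$) give the upper bound in \eqref{eq:main}. Linear maps preserve log-concavity, so Proposition \ref{prop:down}(iii) proves the statement about log-concave laws.

For the general lower bound, let $P$ be the orthogonal projector onto the range of $QU_k$, which has dimension $p\le q$. Since $(I-P)X=(I-P)Q\hat\bt$, property (I2) and ($*$) give $\cI((I-P)X)\le\delta$. By (I3),
\begin{equation}\label{eq:reduce}
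\hat\Psi(W)-\Psi(W)\le\delta+\cI(PX)-\cI(PX+PR).
\end{equation}
Identify the range of $P$ with $\bR^p$ through an ordered eigenbasis of $\Cov(PR)$. By ($*$), the $j$-th coordinate of $PR$ has mean square at most $\sigma_j$. Proposition \ref{prop:down}(ii), together with $\delta\le\tau/2$, proves \eqref{eq:trace}.

Finally, let $J$ be the set of $j\le p$ for which $\sigma_j>0$ and the minimum in \eqref{eq:tails} is attained by its first entry. Let $R'$ be obtained from $PR$ by setting the coordinates outside $J$ to zero. Then $\E[R'\mid PX]=0$. If $J$ is nonempty, put $\tau_J=\sum_{j\in J}\sigma_j$ and $\ell=\log_+(1/\tau_J)$. We have $e^{-\ell}\le\tau_J$, and $\ell\le\log_+(1/\sigma_j)$ for $j\in J$. Proposition \ref{prop:down}(i) gives
\[
\cI(PX)-\cI(PX+R')\le48\sum_{j\in J}\sigma_j\sqrt{j+\log_+(1/\sigma_j)},
\]
which also holds if $J$ is empty. Proposition \ref{prop:any} gives
\[
\cI(PX+R')-\cI(PX+PR)\le\sum_{j\le p,\ j\notin J}a(\sigma_j).
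\]
The two right sides sum to at most $48\omega$, and \eqref{eq:reduce} completes the proof.
\end{proof}

Suppose that the map is linear, the prior is Gaussian and $\Gn$ is diagonal. Then $\Cov\f$ is the Hessian $\bH_d$ of \cite{WCG}, and $\bt$ is independent of $U_k^T\f$. Hence $\hat\bt=0$, and
\[
\hat\Psi(W)=\Plin(W)=\tfrac12\logdet\big(I+WU_k\operatorname{diag}(\lambda_1,\dots,\lambda_k)U_k^TW^T\big)
\]
is the approximation in \eqref{eq:old}. The log-concave case of Theorem \ref{thm:main} therefore contains \eqref{eq:old}, with at most $r$ terms in the sum. In the Gaussian setting this shortening is just eigenvalue interlacing. The theorem shows that the same two-sided bound holds for every linear problem with a log-concave prior, and that its upper half holds for every problem.

To compare rates, let $\lambda_i=i^{-\alpha}$ with $\alpha>1$, fix $r$, and let $k$ grow. The first-order estimates for nonlinear surrogates give an error $O(k^{-\alpha/2})$, while \eqref{eq:trace} gives $O(k^{-\alpha}\sqrt{\log k})$.

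\subsection{Use in computation}

Let $m\sim\mathcal N(m_{\mathrm{pr}},\Gp)$ be a discretized parameter. Let $\cF_d$ be continuously differentiable, with square-integrable whitened Jacobian $\hat{\mathbf J}_d=\Gn^{-1/2}\nabla\cF_d$. The Gaussian Poincar\'e inequality, applied to $v\cdot\f$ for each $v$, gives
\[
\Cov\f\preceq\E\big[\hat{\mathbf J}_d(m)\,\Gp\,\hat{\mathbf J}_d(m)^T\big].
\]
Theorem \ref{thm:main} thus applies to the prior average of the matrices that \cite[Section 4]{WCG} computes at prior samples. It controls the exact EIG, with no Laplace approximation.

The reduction can also be made in parameter space. For any function $\xi$ of $m$, put $\hat\f=\E[\f\mid\xi]$. Propositions \ref{prop:up} and \ref{prop:down}(ii) give \eqref{eq:trace} with $q$ replaced by $r$, and with $\tau$ any upper bound on $\E|\f-\hat\f|^2$. This covers the ridge approximations of \cite{ZCPM}.

The reduced model of Theorem \ref{thm:main} consists of the law of $U_k^T\f\in\bR^k$ and the least-squares regression of $\f$ on this vector. Neither depends on $W$, so both belong to the offline stage. By \eqref{eq:main}, a design that maximizes $\hat\Psi$ online has true EIG within $2\delta+48\omega$ of the optimum. If the regression is computed with $L^2$ error $\epsilon$, Proposition \ref{prop:any} adds at most $\sqrt r\,\epsilon/2$ to the error in $\hat\Psi$.

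\section{Worst-case results}\label{sec:worst}

In this section, we show that the bounds of Theorem \ref{thm:main} are sharp. Fix $k,r\ge1$ and $\sigma_1\ge\dots\ge\sigma_r\ge0$. Let $\cP$ be the class of all pairs of a problem and a design with $r$ sensors such that
\[
d=k+r,\qquad\Gn=I,\qquad\bH_d=\Cov\f,\qquad\lambda_k>\lambda_{k+1},\qquad\lambda_{k+j}\le\sigma_j\quad(1\le j\le r).
\]
Only the law of $\f$ matters. Every centered law arises from the identity map with a suitable prior, and also from a Gaussian prior with a suitable Borel map. The results below therefore remain true if either one of the two hypotheses of \eqref{eq:old} is kept. We write $c$ for positive absolute constants, and $\zeta,\zeta_1,\zeta_2,\dots$ for independent uniform signs.

\subsection{Perturbations that decrease the information}

Let $G_p(\sigma)$ be the supremum of $\cI(X)-\cI(X+R)$ over all pairs in $\bR^p$ with $\E[R\mid X]=0$ and $\Cov R\preceq\sigma I$. It is nonnegative and nondecreasing in $\sigma$, and $G_p\ge pG_1$ by (I1). The supremum is unchanged if we require $\Cov X\succ0$. Indeed, adding a small independent Gaussian vector to $X$ preserves the constraints, and by Proposition \ref{prop:any} it changes both terms by arbitrarily little.

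\begin{prop}\label{prop:examples}
As $\sigma\to0$, we have
\begin{equation}\label{eq:G1asym}
G_1(\sigma)\ge(1-o(1))\,\sigma\sqrt{\log(1/\sigma)/\pi}.
\end{equation}
For all $0<\sigma\le1$ and $p\ge1$, we have
\begin{equation}\label{eq:Gp}
G_1(\sigma)\ge c\,\sigma\sqrt{1+\log(1/\sigma)},\qquad G_p(\sigma)\ge c\,p\min\{\sigma\sqrt p,\sqrt\sigma\}.
\end{equation}
\end{prop}

\begin{proof}
\emph{A rare value between two modes.} Fix $t\in(0,1)$, and let $\sigma$ be so small that $\alpha=\sigma/t^2<1/2$. Put $L=\sqrt{2\log((1-\alpha)/\alpha)}$. Let $X$ equal $0$ with probability $\alpha$, and each of $\pm L$ with probability $(1-\alpha)/2$. Let $R=t\zeta\mathbf 1_{\{X=0\}}$. Then $\E[R\mid X]=0$, $\E R^2=\sigma$, and
\[
g_X(y)=\alpha\gamma(y)(1+\cosh Ly).
\]
The function $D_X$ is even. Using \eqref{eq:gibbs} and $\frac12e^{|x|}\le1+\cosh x\le2e^{|x|}$, we get
\[
\cI(X)-\cI(X+R)\ge\alpha\big(D_X(0)-D_X(t)\big)
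\ge\alpha\Big(L\big(\E|t+Z|-\E|Z|\big)-\frac{t^2}2-\log4\Big).
\]
The even function $x\mapsto\E|x+Z|$ has second derivative $2\gamma(x)$, so $\E|t+Z|-\E|Z|\ge\gamma(t)t^2$. Therefore
\[
G_1(\sigma)\ge\sigma\Big(L\gamma(t)-\frac12-\frac{\log4}{t^2}\Big).
\]
For fixed $t$ we have $L\sim\sqrt{2\log(1/\sigma)}$. Letting $\sigma\to0$ and then $t\to0$ proves \eqref{eq:G1asym}. The first bound in \eqref{eq:Gp} follows for small $\sigma$, and then for all $\sigma\le1$ by monotonicity. Since $G_p\ge pG_1$, it also implies the second bound for $p<64$.

\emph{A random code at capacity.} Let $p\ge64$. We use Shannon's random coding argument \cite{CT} to find a signal that gains little information when amplified but loses much when attenuated. Put
\[
\beta=\max\{\sqrt\sigma,\,8/\sqrt p\}\le1,\qquad \mu=\tfrac p2\log2,\qquad N=\lceil e^\mu\rceil .
\]
Draw $x_1,\dots,x_N$ independently from $\mathcal N(0,I_p)$, and let $\E_x$ denote expectation over this draw. For a fixed draw, let $X$ be uniform on these points, and put
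\[
R=\beta\zeta X,\qquad\nu=\frac1{Np}\sum_{i=1}^N|x_i|^2,\qquad\Delta=\cI(X)-\cI(X+R).
\]
Note that $\E_x\nu=1$. Consider the variable
\[
\iota=\log\frac{\gamma(Z)}{\gamma_{2I}(x_1+Z)}=\mu+\tfrac14|x_1|^2+\tfrac12x_1\cdot Z-\tfrac14|Z|^2 .
\]
Over $(x_1,Z)$ it has mean $\mu$ and variance $p/2$. Symmetry and Jensen's inequality in $x_2,\dots,x_N$ give
\begin{align*}
\E_x\cI(X)&=-\E_x\E\log\frac{\sum_i\gamma(x_1+Z-x_i)}{N\gamma(Z)}
\ge-\E_x\E\log\Big(\frac1N+e^{-\iota}\Big)\\
&\ge\E_x\E\min\{\mu,\iota\}-\log2\ge\mu-\sqrt{p/8}-\log2 .
\end{align*}
In the other direction, conditioning on $\zeta$ and using (I2) gives
\begin{align*}
\cI(X+R)&\le\log2+\tfrac12\cI((1+\beta)X)+\tfrac12\cI((1-\beta)X)\\
&\le\log2+\tfrac12\log N+\tfrac p4\log\big(1+(1-\beta)^2\nu\big).
\end{align*}
We have $\log N\le\mu+\log2$ and $\log(1+(1-\beta)^2)\le\log2-\beta/2$. By Jensen's inequality in $\nu$,
\[
\E_x\Delta\ge\frac{p\beta}8-\sqrt{p/8}-\frac52\log2\ge\frac{p\beta}{20}=\E_x\frac{p\beta(1+\nu)}{40},
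\]
where the second inequality uses $p\beta\ge8\sqrt p\ge64$. We can thus fix a draw with $\Delta\ge p\beta(1+\nu)/40$.

It remains to meet the covariance constraint. Put $\alpha=\sigma/(\beta^2(1+\nu))\le1$. Let $\Lambda$ be independent of $(X,R)$. With probability $\alpha$ it is a uniformly random signed permutation matrix, and otherwise it is the zero matrix. Choose distinct vectors $z_\Lambda$, and set $X'=\Lambda X+Mz_\Lambda$ and $R'=\Lambda R$. Then $\E[R'\mid X']=0$ and $\Cov R'=\alpha\beta^2\nu I\preceq\sigma I$. By (I1) and (I4), $\cI(X')-\cI(X'+R')\to\alpha\Delta$ as $M\to\infty$. Hence
\[
G_p(\sigma)\ge\alpha\Delta\ge\frac{p\sigma}{40\beta}=\frac p{40}\min\Big\{\sqrt\sigma,\frac{\sigma\sqrt p}8\Big\}.\qedhere
\]
\end{proof}

\subsection{Sharpness of the low rank approximation}

The next result turns a perturbation into a sensor placement problem.

\begin{prop}\label{prop:embed}
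Let $1\le p\le q$. Let $X$ and $R$ be uncorrelated vectors in $\bR^p$ with $\Cov X\succ0$ and $\Cov R\preceq\kappa\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ for some $\kappa<1$. Then some member of $\cP$ has
\[
\Psi(W)=\cI(X+R),\qquad\hat\Psi(W)=\cI(X+\E[R\mid X]),\qquad\Plin(W)=\cI(X).
\]
\end{prop}

\begin{proof}
We may center $X$ and $R$. Using blocks of sizes $p,p,k-p,r-p$, put $\f=\mathbf u+\bt$ with
\[
\mathbf u=\big(X,\ MX,\ M(\zeta_1,\dots,\zeta_{k-p}),\ 0\big),\qquad\bt=(R,\ -R/M,\ 0,\ 0).
\]
The vector $\mathbf u$ lies in the $k$-dimensional subspace $\{(x,Mx,w,0)\}$. The vector $\bt$ is orthogonal to this subspace and is uncorrelated with $\mathbf u$. The $k$ nonzero eigenvalues of $\Cov\mathbf u$ tend to infinity with $M$, while the nonzero eigenvalues of $\Cov\bt$ are those of $(1+M^{-2})\Cov R$. For large $M$ the spectral constraints of $\cP$ therefore hold, and $U_kU_k^T\f=\mathbf u$. Let $W$ select the first and last blocks. The three identities follow from (I1).
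\end{proof}

\begin{thm}\label{thm:sharp}
For all $k,r\ge1$ and all $\sigma_1\ge\dots\ge\sigma_r\ge0$, the following hold.
\begin{itemize}
\item[(a)] $\sup_\cP(\Psi-\hat\Psi)=\delta$.
\item[(b)] $c(\delta+\omega)\le\sup_\cP|\Psi-\hat\Psi|\le\delta+48\omega$, where $c>0$ is an absolute constant.
\item[(c)] If $k$ and $r$ are fixed and $(\sigma_1,\dots,\sigma_r)=(\tau,0,\dots,0)$, then as $\tau\to0$,
\[
\sup_\cP(\hat\Psi-\Psi)=(1+o(1))\,\tau\sqrt{\log(1/\tau)/\pi}.
\]
\item[(d)] $\sup_\cP|\Psi-\Plin|\ge\sum_{j=1}^qa(\sigma_j)$, with equality if $k\ge r$.
\end{itemize}
\end{thm}

\begin{proof}
All upper bounds come from Theorem \ref{thm:main}, so we prove the lower bounds.

(a) Take $\f$ Gaussian with covariance $\operatorname{diag}(M,\dots,M,\sigma_1,\dots,\sigma_r)$, where $M>\sigma_1$. Select the last $r$ sensors. Then $\Psi=\delta$ and $\hat\Psi=0$.

(b) Let $E=\sup_\cP|\Psi-\hat\Psi|$ and $\bar\sigma_j=\frac12\min\{\sigma_j,1\}$. We stack independent pairs from the definition of $G_p$ and apply Proposition \ref{prop:embed} with $\kappa=1/2$. By (I1), their information gaps add. Stacking $q$ scalar pairs and using \eqref{eq:Gp} gives
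\begin{equation}\label{eq:low1}
E\ge\sum_{j=1}^qG_1(\bar\sigma_j)\ge c\sum_{j=1}^q\bar\sigma_j\sqrt{\log(1/\bar\sigma_j)} .
\end{equation}
Alternatively, for each $b\ge0$ with $2^b\le q$, use one pair on the coordinates $2^{b-1}<j\le2^b$. Its dimension is $p_b=\lceil2^{b-1}\rceil$, and we give it the covariance bound $\bar\sigma_{2^b}I$. Since $\bar\sigma_j$ is nonincreasing and $2^b\le2p_b$,
\[
\sum_{2^b\le j<2^{b+1},\ j\le q}\min\{\bar\sigma_j\sqrt j,\sqrt{\bar\sigma_j}\}
\le4p_b\min\{\bar\sigma_{2^b}\sqrt{p_b},\sqrt{\bar\sigma_{2^b}}\}.
\]
Thus \eqref{eq:Gp} gives
\begin{equation}\label{eq:low2}
E\ge\sum_bG_{p_b}(\bar\sigma_{2^b})\ge c\sum_{j=1}^q\min\{\bar\sigma_j\sqrt j,\sqrt{\bar\sigma_j}\}.
\end{equation}
If $\sigma_j\le1$, the $j$-th term of $\omega$ is at most
\[
2\bar\sigma_j\sqrt{\log(1/\bar\sigma_j)}+2\min\{\bar\sigma_j\sqrt j,\sqrt{\bar\sigma_j}\}.
\]
If $\sigma_j>1$, it is at most $a(\sigma_j)\le\log(1+\sigma_j)$, and these terms sum to at most $2\delta$. Combining \eqref{eq:low1}, \eqref{eq:low2} and $E\ge\delta$ proves (b).

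(c) By Proposition \ref{prop:embed}, the supremum is at least $G_1(\kappa\tau)$ for each $\kappa\in(0,1)$. Apply \eqref{eq:G1asym}, and then let $\kappa\to1$.

(d) Fix $\kappa\in(0,1)$. For $j\le q$, put $t_j=\kappa\sqrt{\sigma_j}$ and $u_j=a(t_j^2)$, so that $e^{u_j}-e^{-u_j}=t_j$. With independent standard Gaussians $\xi_j$, define
\[
X_j=e^{-u_j}\xi_j+M\zeta_j,\qquad R_j=t_j\big(\xi_j-e^{-u_j}\zeta_j/M\big).
\]
These variables are uncorrelated, and $\E R_j^2\le\kappa\sigma_j$ for large $M$. By (I2) and (I4), as $M\to\infty$,
\[
\cI(X_j+R_j)-\cI(X_j)\to\frac12\log\frac{1+e^{2u_j}}{1+e^{-2u_j}}=u_j .
\]
Stack the $q$ pairs and apply Proposition \ref{prop:embed}. Letting $M\to\infty$ and then $\kappa\to1$ proves (d).
\end{proof}

Part (c) and \eqref{eq:trace} identify the worst case over all tails with sum $\tau$, including the constant $1/\sqrt\pi$. Part (b) shows that the factor $\sqrt q$ in \eqref{eq:trace} is also needed. For $k=r=q$ and $\sigma_j=1/q$, the right side of \eqref{eq:old} is at most $1/2$, yet the error can have order $\sqrt q$.

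\section{Conclusion}\label{sec:conclusion}

We have extended the low-rank error bound of \cite{WCG} to arbitrary priors and nonlinear forward maps. Once the discarded modes are replaced by their conditional mean, the bound on underestimation keeps its linear Gaussian form. Overestimation becomes possible, and the worst-case error has order $\delta+\omega$ for every trailing spectrum. The bounds do not depend on the parameter dimension, the number of candidate sensors, or the dominant eigenvalues.

The analysis assumes additive Gaussian noise. Like \eqref{eq:old}, it concerns the approximation error, and it does not bound the number of PDE solves needed to learn the reduced model. The worst-case examples are also not derived from a specific PDE. Three questions remain: (i) the offline cost of computing the conditional mean to the required accuracy; (ii) conditions on a PDE model, weaker than log-concavity of its output, under which $\omega$ can be dropped; and (iii) the corresponding bounds for goal-oriented design.

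\end{document}
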